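# Rational Verification with Perfect Recall: Almost-Sure Reachability Goals Separate Nash Equilibria from the Core

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational verification asks which temporal properties hold in the equilibria of a multi-agent system. For concurrent stochastic games with almost-sure goals, existing algorithms assume that a strategy reads only the states visited so far, so a player who randomises forgets which action it took. We study the problem under *perfect recall*: everyone sees the state, and each player also remembers its own actions. The non-cooperative and cooperative problems then differ sharply. E-Nash is undecidable for two players who share one reachability goal in a five-state game. With three players, E-Nash and A-Nash are undecidable even on deterministic arenas. In contrast, E-Core and A-Core are decidable for any number of players and any LTL property, provided the goals are recognised by deterministic Büchi automata, as reachability and safety goals are. This follows from a decision procedure, for which we give no complexity bound, for almost-sure Büchi winning by teams with independent randomness and private memory. If one goal is instead required to hold with non-zero probability, E-Core becomes undecidable for three players.

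## 1 Introduction

In *rational verification*, a multi-agent system is checked only against the behaviours that self-interested agents would sustain (Gutierrez, Harrenstein, and Wooldridge 2017). Each agent has a goal in linear temporal logic (LTL). The problems E-Nash and A-Nash ask whether a property holds in some, or in all, Nash equilibria. The problems E-Core and A-Core ask the same of the *core*, which consists of the profiles that no coalition can be sure to improve on.

Gutierrez et al. (2021) brought these questions to *concurrent stochastic games* (CSGs) in which each player wants its goal to hold with probability one. They report 2EXPTIME-completeness for all four problems. Their strategies are *state-based*: they map sequences of states to distributions over actions.

For deterministic strategies this convention loses nothing, since a player can recompute its past actions from the states. A player who randomises cannot. It cannot even toss a coin today and act on the result tomorrow, unless the state reveals the result to everyone. Game theory normally assumes *perfect recall*, under which players remember what they did. Randomised protocols rely on the same ability whenever they store a key or a nonce.

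We ask what becomes of rational verification when this ability is restored. The state remains fully observable. Our results are as follows.

1. **Nash equilibria.** E-Nash is undecidable for two players with the same almost-sure reachability goal (Theorem 1). For three players with reachability goals, E-Nash and A-Nash are undecidable on deterministic arenas (Theorem 2).
2. **The core.** It is decidable whether a team of any size can almost surely enforce a Büchi condition (Theorem 3). Hence E-Core, A-Core and Core Membership are decidable for almost-sure goals recognised by deterministic Büchi automata (Theorem 4).
3. **A limit to decidability.** E-Core and Core Membership are undecidable for three players if one of them only wants non-zero probability (Theorem 5).

To our knowledge, these are the first results on qualitative rational verification of CSGs with perfect recall of unobserved actions. The earlier undecidability results that we know of use hidden states or preferences over numerical payoffs. Here neither is available, and the only hidden information is what the players choose to generate. Earlier decidability results for independently randomising teams concern state-based strategies. With recall, team members can build up private correlations of unbounded size, and our procedure must account for all of them.

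**Structure of the paper.** Section 2 fixes the model. Section 3 treats Nash equilibria and Section 4 the core. Section 5 discusses related work and open problems.

## 2 Preliminaries

**Concurrent stochastic games.** An *arena* has a finite set $\mathrm{Ag}$ of players, a finite set $\mathrm{St}$ of states, an initial state $s^0$, and finite non-empty sets $\mathrm{Ac}_i(s)$ of available actions. A function $\mathsf{tr}$ maps each state and action profile to a rational distribution over states. The arena is *deterministic* if each of these distributions is concentrated on one state.

A CSG $\mathcal G$ adds a labelling of states by propositions and an LTL goal $\gamma_i$ for each player. In constructions we use state names as propositions. *Reachability* and *safety* goals have the forms $\mathbf F\psi$ and $\mathbf G\psi$, with $\psi$ propositional. A *Büchi goal* is one recognised by a deterministic Büchi automaton, which we assume is supplied. Büchi goals include reachability and safety goals, $\mathbf{GF}p$ and $\mathbf G(p\to\mathbf Fq)$, and are effectively closed under conjunction.

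**Strategies.** A *strategy* of player $i$ maps each sequence in $(\mathrm{St}\cdot\mathrm{Ac}_i)^*\mathrm{St}$ to a distribution over available actions. It thus reads the states and the player's own actions. It has *finite memory* if a finite transducer computes it. Players randomise independently. A *pure* strategy does not randomise, and can be written as a map $\mathrm{St}^+\to\mathrm{Ac}_i$.

We use Kuhn's theorem (Kuhn 1953; Aumann 1964) throughout. Every strategy is equivalent to a probability measure on pure strategies, and conversely: the two induce the same distribution on plays against all strategies of the other players. In particular, a lower bound on a probability that holds against all pure responses holds against all responses.

For a profile $\vec\sigma$, we write $\vec\sigma\models\mathsf{AS}(\varphi)$ if $\varphi$ has probability one, and $\vec\sigma\models\mathsf{NZ}(\varphi)$ if it has positive probability. Except in Section 4.5, player $i$ *wins* if $\vec\sigma\models\mathsf{AS}(\gamma_i)$, and otherwise *loses*.

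**Example 1.** We add one step to an example of Brice et al. (2026a). Two robots carry a load to a door. Each chooses left or right, while a guard blocks one side. If the robots disagree, the load breaks. If they agree on the free side, they reach their goal. Otherwise they return to a lobby. In the lobby each robot chooses a bit, and they go to the door again, with the exclusive or of the bits recorded in the state.

With state-based strategies, the robots can avoid breaking the load only by acting predictably at the door, so the guard can block them for ever. With recall, both know the first robot's bit, while the guard does not. By following that bit they win almost surely.

## 3 Non-Cooperative Rational Verification

A profile is a *Nash equilibrium* if no loser can become a winner by changing only its own strategy.

> **E-Nash**
> *Given*: Game $\mathcal G$, LTL formula $\varphi$.
> *Question*: Does some Nash equilibrium satisfy $\mathsf{AS}(\varphi)$?

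> **A-Nash**
> *Given*: Game $\mathcal G$, LTL formula $\varphi$.
> *Question*: Does every Nash equilibrium satisfy $\mathsf{AS}(\varphi)$?

We first prove that a combinatorial problem is undecidable, and then express it in games.

### 3.1 A Covering Problem

Graphs are finite, undirected and reflexive. A closed walk is *contractible* if it is null-homotopic in the simplicial complex formed by the cliques of the graph.

Contractibility is undecidable. Indeed, the word problem for finitely presented groups is undecidable (Novikov 1955; Boone 1959). A presentation effectively gives a finite simplicial complex with that fundamental group, and its barycentric subdivision is a clique complex.

Fix a graph $H$ and a closed walk $\eta=\eta_0\dots\eta_q$. By repeating the base point, assume $q\ge3$ and $\eta_0=\eta_1=\eta_{q-1}=\eta_q$.

Let $\Gamma_0$ be the graph on the *cells* $\{0,\dots,q\}\times\{0,1,2\}$ in which two cells are adjacent if each coordinate differs by at most one. A cell is a *boundary cell* unless it is $(z,1)$ with $0<z<q$. Put $\beta(z,0)=\eta_z$, and put $\beta(p)=\eta_0$ for the other boundary cells $p$.

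The intended behaviour is that each player secretly picks a cell, refines it to a point of a fine grid, and names a vertex of $H$. Together the answers should describe a contraction of $\eta$. The difficulty is that the arena cannot remember a secret, so a player could change its cell from one round to the next. The following gadget prevents this.

**Types.** A *role* is a pair $(p,j)$, where $p$ is a cell and $j\in\{0,1\}$. Number the roles $1,\dots,\rho$ and put $\ell_r=2\rho+r$. A *type* is a pair $(r,z)$ with $z\in\mathbb Z$ and $|z|\le\ell_r$.

The types with a given $r$ form the *pin* of $r$. Its *centre* is $(r,0)$ and its *ends* are $(r,\pm\ell_r)$. Two types are adjacent if both are centres, or if they lie on one pin and their positions $z$ differ by at most one.

**Letters.** A *letter* is a triple $(y,b,c)$, where $y$ is a type, $b$ is a bit, and $c$ is either a *colour* in $\mathbb Z_4$ or a vertex of $H$. In the latter case the letter is *final*. We say that it *announces* $y$.

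Consider two letters $(y,b,c)$ and $(y',b',c')$. They are a *twin pair* if $y,y'$ are the centres of roles $(p,j),(p,j')$ with $jj'=0$. They are a *neighbour pair* if $y,y'$ are the centres of roles $(p,1),(p',1)$ with $p,p'$ adjacent, possibly equal.

The two letters *clash* in any of these cases:

- $y$ and $y'$ are not adjacent, or exactly one letter is final;
- they are a twin pair and $c\ne c'$;
- they are a non-final neighbour pair and $c-c'\equiv2\pmod4$;
- they are a final neighbour pair, and either $c,c'$ are not adjacent in $H$, or one of them belongs to a boundary cell and differs from that cell's value under $\beta$.

They *link* if they do not clash, are not final, and one of these holds:

- $y$ or $y'$ is not a centre;
- they are a twin pair and $b=b'$;
- they are a neighbour pair and
$$2(c-c')+b-b'\equiv 0,\ 1\text{ or }-1\pmod 8.\tag{1}$$

In all other cases they *part*.

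**Words.** A *word* $u_0u_1\dots u_n$ consists of a type $u_0$, called its *true type* and announced in round 0, followed by one letter for each round $1,\dots,n$. In round 0, two words link if their true types are adjacent, and otherwise part. Two words *clash* if they clash in some round after linking in all earlier rounds.

**Definition 1.** A *cover* consists of a number $n\ge1$ and two sets $M_1,M_2$ of words with rounds $0,\dots,n$, called its *sides*, such that:

- **(C1)** no word of $M_1$ clashes with a word of $M_2$;
- **(C2)** for every round $t\le n$, type $y$, and choice of bits for rounds $1,\dots,t-1$, each side has a word that has those bits and announces $y$ in round $t$;
- **(C3)** a final letter occurs in round $n$, and none occurs earlier.

**Lemma 1.** *In every round of a cover, a word whose true type is a centre announces that centre, and no other word announces a centre. The words whose true types lie on one pin are all final in round $n$, or none is.*

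*Proof.* We use induction on the round $t$, the case $t=0$ being trivial. Call two words on opposite sides *tied* if their true types are adjacent and are not both centres. By the induction hypothesis, (C1) and (C3), tied words link in every round before $t$. So in round $t$ they announce adjacent types, and both or neither are final.

By (C2), every true type occurs on both sides. Thus any two words of pin $r$, at true positions $z$ and $z'$, are joined by a chain of tied words of length at most $\max(3,|z-z'|+1)$. To build it, move along the pin, and if necessary correct the side by one stationary step away from the centre. The chain has even length exactly when the two words are on the same side. Its length bounds the distance between their announcements. These chains also give the claim about final letters.

Fix a side. Distinct ends are at distance at least $4\rho+2$. If words of one pin announced three different ends, their true positions would span at least $8\rho+2$, whereas $2\ell_r\le6\rho$. So the words of each pin announce at most two ends. By (C2), all $2\rho$ ends are announced. Hence each pin announces exactly two, and these pairs partition the ends.

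Suppose that pin $r$ announces an end of pin $r'$ and an end of pin $r''$, at distance $D$ from each other. The chain between the two words has even length, so
$$2\ell_r\ \ge\ D\ \ge\ \ell_{r'}+\ell_{r''}.$$
The second inequality is strict unless $r'=r''$. Summing over $r$ gives the same total on the left and on the right, so all these inequalities are equalities. The numbers $\ell_r$ are distinct, so $r'=r''=r$. On both sides, therefore, every pin announces its own two ends.

Now take two words of pin $r$, on opposite sides, that announce opposite ends. Their chain has odd length, hence length at least $2\ell_r+1$. Their true types must then be opposite ends. Two words on the same side that announce opposite ends cannot have the same true type. It follows that there is a sign $\epsilon$ such that, on both sides and for both choices of $\pm$, some word of true type $(r,\pm\ell_r)$ announces $(r,\pm\epsilon\ell_r)$.

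A word at position $z$ with $|z|<\ell_r$ has chains of lengths $\ell_r-z$ and $\ell_r+z$ to such words. It must therefore announce $(r,\epsilon z)$. A word with $|z|=\ell_r$ is tied to a word announcing an end, so it does not announce a centre. ∎

**Proposition 1.** *A cover exists if and only if $\eta$ is contractible. In that case there is an* honest *cover $(M,M)$: every word always announces its true type, links with itself before round $n$, and is final in round $n$.*

*Proof.* Suppose that $\eta$ is contractible. View the cells as the unit squares of $[0,q+1]\times[0,3]$. Map a point $(\xi,\xi')$ of the bottom row to the point of the walk $\eta$ at time $\xi-\frac12$, with times truncated to $[0,q]$. Map the other boundary cells to $\eta_0$. Each closed boundary cell $p$ is then sent into the open star of $\beta(p)$. Since $\eta$ is contractible, the map extends continuously to the rectangle.

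Divide each cell into $2^d\times2^d$ squares. For large $d$, Lebesgue's covering lemma shows that each closed small square is sent into the open star of some vertex. Label it by such a vertex, using $\beta(p)$ inside a boundary cell $p$. Squares that touch have adjacent labels, because the two open stars meet.

Let $n=2d+1$. For every type $y$ and every string of $2d$ bits, put in $M$ a word that always announces $y$, has those bits, and ends with a final letter. If $y$ is not a centre, choose its colours and its vertex arbitrarily.

If $y$ is the centre of $(p,j)$, the word keeps a position in $\mathbb Z^2$, initially $p$. It refines the two coordinates alternately. To refine a coordinate $z$ with bit $b$, it uses the colour $z\bmod4$ and replaces $z$ by $2z+b$. In round $n$ it names the label of the small square at its position.

Twins that have linked so far have equal positions. Neighbours that have linked so far have adjacent positions: the new difference $2(z-z')+b-b'$ lies in $[-3,3]$, so (1) forces it into $\{-1,0,1\}$. Hence no clash occurs, and $(M,M)$ is an honest cover.

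Conversely, take any cover. By Lemma 1 and (C2), for every role and every string $w$ of fewer than $n$ bits, both sides have a word whose true type is the centre of that role and whose bits begin with $w$.

Fix a cell $p$ and consider such words for the roles $(p,0)$ and $(p,1)$. Any two of them on opposite sides, not both of role $(p,1)$, link up to round $|w|$. They therefore have the same third component in round $|w|+1$. These pairs connect all the words in question, so that component has a single value, which we call $c(p,w)$.

For $t<n$, define a graph $\Gamma_t$ on the pairs $(p,w)$ with $|w|=t$. For a vertex $v=(p,w)$, write $vb=(p,wb)$. Let $vb$ and $v'b'$ be adjacent in $\Gamma_{t+1}$ if $v,v'$ are adjacent in $\Gamma_t$ and (1) holds for $c(v),c(v'),b,b'$.

Adjacent vertices of $\Gamma_t$ are represented by neighbour words that link up to round $t$. So for $t+1<n$ their colours differ by at most one in $\mathbb Z_4$. This has three consequences.

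1. The vertices $v0$ and $v1$ are adjacent.
2. Above an edge $vv'$ with equal colours, the four vertices form a clique. If $c(v')=c(v)+1$, there is exactly one edge above it, from $v1$ to $v'0$.
3. Every triangle has a triangle above it. Its colours lie in some $\{c,c+1\}$, and we choose bit 1 for colour $c$ and bit 0 for colour $c+1$.

Lift each step $v,v'$ of a walk to $v0,vb,v'b',v'0$, using any edge above $vv'$. By 1 and 2, this is possible, and its homotopy class does not depend on the edge used. By 3, the boundary of a triangle lifts to a contractible walk. Thus contractible walks lift to contractible walks, and connectedness is preserved.

The walk around the boundary cells is contractible in $\Gamma_0$. Hence $\Gamma_{n-1}$ is connected and has a contractible walk that projects onto the boundary walk, with repetitions.

By (C3) and Lemma 1, some value $c(v)$ on $\Gamma_{n-1}$ is a vertex of $H$. By connectedness and (C1), all are. By (C1) again, $c$ is a homomorphism from $\Gamma_{n-1}$ to $H$ that agrees with $\beta$ above the boundary cells. It maps our contractible walk to $\eta$ with repetitions, so $\eta$ is contractible. ∎

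### 3.2 E-Nash

The property $\varphi$ will enforce (C1). Each player's possible deviations will force the other player to satisfy (C2).

**Theorem 1.** *With perfect recall, E-Nash is undecidable. This holds for games with two players, five states and transition probabilities in $\{0,\frac12,1\}$, where both players have the same reachability goal and $\varphi$ is a reachability property.*

*Proof.* The states are the initial state $s_0$, a state $s_1$, and absorbing states $\mathit{ok}$, $\mathit{win}$ and $\mathit{fail}$. Both goals are $\mathbf F\,\mathit{win}$, and $\varphi=\mathbf F\,\mathit{ok}$.

The *ordinary* actions are the types in $s_0$ and the letters in $s_1$. The other actions are *probes*: $?y$ for each type $y$ in both states, $\mathit{wait}$ in $s_0$, and $?0$ and $?1$ in $s_1$. The transitions are as follows.

- Two ordinary actions lead to $s_1$ if they link, to $\mathit{ok}$ if they part, and to $\mathit{fail}$ if they clash.
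- Two probes lead to $\mathit{win}$.
- The probe $?y$ against an ordinary action leads to $\mathit{fail}$ if that action announces $y$, and to $\mathit{win}$ otherwise.
- The probe $\mathit{wait}$ or $?b$ against an ordinary action triggers a fair coin. On heads the play goes to $\mathit{win}$. On tails, $\mathit{wait}$ leads to $s_1$. On tails, $?b$ leads to $\mathit{fail}$ against a final letter, to $s_1$ against a non-final letter with bit $b$, and to $\mathit{win}$ otherwise.

Only one history of each length avoids the absorbing states. A strategy is therefore a distribution over sequences of actions. We show that E-Nash holds if and only if a cover exists.

Given an honest cover, let both players draw a word uniformly from $M$. The play surely reaches $\mathit{ok}$. Consider a pure deviation. Let $t\le n$ be the first round in which it uses an action other than $\mathit{wait}$, $?0$ and $?1$, and put $t=n$ if there is none.

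By (C2), the other player has words of every type with the bits requested before round $t$. One of these words can end the play outside $\mathit{win}$ in round $t$. Against $?y$, take type $y$. Against an ordinary action, take a type not adjacent to the one announced. Against $?b$ in round $n$, take any type. So every deviation misses $\mathit{win}$ with probability at least $2^{-n-1}/|M|$, and the profile is a Nash equilibrium.

Conversely, take a Nash equilibrium satisfying $\mathsf{AS}(\varphi)$. Both players lose, so neither has a deviation that reaches $\mathit{win}$ almost surely. Let $n$ be the first round in which some player's sequence has a final letter with positive probability. Such a round exists, for otherwise the deviation $\mathit{wait},?0,?0,\dots$ would win almost surely.

Take the sequences for rounds $0,\dots,n$ to which player $i$ gives positive probability. Replace every probe by a fixed type or a fixed non-final letter, as appropriate, and call the resulting set $M_i$. Then (C3) holds.

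If (C2) failed for $M_i$, round $t$, type $y$ and bits $b_1,\dots,b_{t-1}$, the other player would surely reach $\mathit{win}$ with
$$\mathit{wait},\ ?b_1,\dots,?b_{t-1},\ ?y,$$
or with $?y$ alone if $t=0$. So (C2) holds.

Suppose that (C1) fails. Follow the two original sequences until the first probe or the clash, whichever comes first. The equilibrium reaches that point with positive probability. It then enters $\mathit{win}$ or $\mathit{fail}$ with positive probability, contradicting $\mathsf{AS}(\varphi)$.

Thus we have a cover, and Proposition 1 completes the reduction. ∎

### 3.3 A-Nash and Deterministic Arenas

**Theorem 2.** *With perfect recall, E-Nash and A-Nash are undecidable for three-player games on deterministic arenas, with reachability goals and a reachability property.*

*Proof.* Add a third player to the preceding game. In a new initial state, player 3 chooses between $s_0$ and a new absorbing state $\mathit{out}$. In $s_0$ and $s_1$, player 3 chooses a bit. Each of the probes $\mathit{wait}$, $?0$ and $?1$ now carries a guess of that bit. A wrong guess acts as heads and a right guess as tails. The arena is now deterministic.

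Players 1 and 2 have the goal $\mathbf F(\mathit{win}\vee\mathit{out})$, and player 3 has the goal $\mathbf F(\mathit{ok}\vee\mathit{out})$. It suffices to show that the following are equivalent:

- (a) a cover exists;
- (b) some Nash equilibrium satisfies $\mathsf{AS}(\mathbf F\,\mathit{ok})$;
- (c) some Nash equilibrium does not satisfy $\mathsf{AS}(\mathbf F\,\mathit{out})$.

For (a) ⇒ (b), use the earlier equilibrium, and let player 3 choose $s_0$ and then independent fair bits. The implication (b) ⇒ (c) is immediate.

Assume (c). Player 3 can win by choosing $\mathit{out}$, so it wins in the equilibrium. Conditional on its choosing $s_0$, the play therefore reaches $\mathit{ok}$ almost surely. Players 1 and 2 lose, and under this conditioning neither can deviate to reach $\mathit{win}$ almost surely.

Define $n$, $M_1$ and $M_2$ as before. The existence of $n$, (C2) and (C3) follow as before, using uniformly random guesses.

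In each round $t\le n$, both bits of player 3 have positive probability. Otherwise player 1 could use $\mathit{wait}$ and $?0$ throughout, guess wrongly in round $t$, and surely win. Pairs of ordinary actions ignore player 3's bits. So the first probe on a pair of sequences again leads to $\mathit{win}$ or $\mathit{fail}$ with positive probability, and (C1) follows as before. ∎

## 4 Cooperative Rational Verification

We use the core of Gutierrez, Kraus, and Wooldridge (2019), in the form given by Gutierrez et al. (2021). A *beneficial deviation* from a profile is a choice of strategies by a non-empty coalition of losers that makes all its members winners, whatever the other players do. The *core* consists of the profiles without beneficial deviations.

> **E-Core** (respectively **A-Core**)
> *Given*: Game $\mathcal G$, LTL formula $\varphi$.
> *Question*: Does some (respectively every) profile in the core satisfy $\mathsf{AS}(\varphi)$?

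> **Core Membership**
> *Given*: Game $\mathcal G$, finite-memory profile $\vec\sigma$ with rational probabilities.
> *Question*: Is $\vec\sigma$ in the core?

The main task is to decide what a coalition can enforce. Fix a *team* $\{1,\dots,k\}$ and a set $B$ of states. Merge the other players into one *opponent*, whose actions we denote by $x$. This is harmless, since only pure responses matter. The team *wins from* $s$ if it has strategies that visit $B$ infinitely often with probability one against every response.

We show that both winning and failing to win have finite certificates.

### 4.1 Plans

A *plan* from $s$ consists of a horizon $n\ge1$ and non-empty sets $M_i$ of pure $n$-round strategies, one set for each member. It is *$W$-safe* if no element of $\prod_iM_i$ can leave the set of states $W$, under any response. It *hits* $U$ if, for every pure response, some element of $\prod_iM_i$ visits $U$ with positive probability.

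**Lemma 2.** *The team wins from $s^0$ if and only if some set $W\ni s^0$ satisfies:*

$(*)$ *from every state of $W$, some $W$-safe plan hits $B$.*

*Proof.* Given $(*)$, the team plays plans one after another. At the start of each, every member draws afresh and uniformly from its set. The play stays in $W$, and each plan visits $B$ with conditional probability bounded away from zero. Hence the team wins.

Conversely, let $W$ be the set of states from which the team wins. Take winning strategies from $s\in W$, viewed as measures on pure strategies. Let $M_i^n$ be the set of $n$-round restrictions to which member $i$ gives positive probability.

Suppose that a history has positive probability under some element of $\prod_iM_i^n$ and some response. Conditional on that element and that history, the members' continuation strategies are still independent. They must win against every continuation of the response. So the history ends in $W$, and the plan is $W$-safe.

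If none of these plans hit $B$, König's lemma would give one response that avoids $B$ at every horizon. That is impossible. ∎

From now on fix $W$. A joint action of the team is *safe* at $s$ if all its possible successors lie in $W$. We assume that each state of $W$ has a safe action, since otherwise $(*)$ fails. Plans certify $(*)$. It remains to certify its failure.

### 4.2 A Game on Structures

**Definition 2.** A *structure* $S$ consists of finite non-empty sets $V_1,\dots,V_k$ of *vertices*, a relation $R\subseteq\prod_iV_i$, and a finite non-empty indexed family of non-empty subsets of $R$, called *obligations*.

Intuitively, $V_i$ is the set of private memories of member $i$, and $R$ lists the combinations consistent with the public history. An obligation lists the combinations that remain possible against one behaviour of the opponent. The team must keep all of $R$ safe, and bring some tuple of each obligation to the target.

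For a map $h$ that assigns a set to each vertex, write $h(r)=\prod_ih(r_i)$ and $h(K)=\bigcup_{r\in K}h(r)$. We say that $S$ *dominates* $T$, written $S\succeq T$, if some $h$ assigns to each vertex of $S$ a non-empty set of vertices of the same member in $T$, such that:

- $h(R^S)\subseteq R^T$;
- for every obligation $K$ of $S$, the set $h(K)$ contains an obligation of $T$.

This is a preorder. The *product* $S\otimes T$ has vertex sets $V_i^S\times V_i^T$, relation $R^S\times R^T$, and all products of two obligations as its obligations. It is monotone in both arguments and dominates both. Let $\mathbf 1$ be the structure with one vertex per member and one obligation. Every structure dominates $\mathbf 1$. We identify isomorphic structures.

A *move* on $S$ at a state $s\in W$ has two parts. The first assigns to each vertex $v$ a non-empty set $f(v)$ of its member's actions, such that every joint action in $f(R)$ is safe at $s$. For $K\subseteq R$, put
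$$K[x,s']=\{(r,a): r\in K,\ a\in f(r),\ \mathsf{tr}(s,a,x)(s')>0\}.$$
The second part *routes* each pair $(K,x)$, with $K$ an obligation, to a state $s'$ such that $K[x,s']\ne\emptyset$.

Each state $s'$ that receives a pair has an *outcome*. This is the structure with vertices $(v,a_i)$ for $a_i\in f(v)$, relation $\bigcup_xR[x,s']$, and obligations $K[x,s']$ for the pairs routed to $s'$.

**Lemma 3.** *If $S\succeq T$, every move on $T$ is matched by a move on $S$, each outcome of which dominates the original outcome at the same state. Every move on $S$ also gives a move on $S\otimes T$, for any $T$, whose outcomes are the original ones multiplied by $T$.*

*Proof.* Let $h$ show that $S\succeq T$. Give $v$ the actions $\bigcup_{u\in h(v)}f(u)$, which are safe because $h(R^S)\subseteq R^T$. Route each $K$ in the same way as an obligation contained in $h(K)$. The outcomes are related by the map $(v,a_i)\mapsto\{(u,a_i):u\in h(v),\ a_i\in f(u)\}$. For the second claim, ignore the factor $T$. ∎

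For non-empty $Z\subseteq W$, the *$Z$-game* starts at $\mathbf 1$. In each turn, the team chooses *any* state of $Z$ and a move at that state. The opponent then chooses a *$Z$-outcome*, that is, an outcome at a state of $Z$. If there is none, the team wins. The opponent has finitely many choices, so winning strategies have finite depth.

**Lemma 4.** *Condition $(*)$ fails if and only if there is a non-empty $Z\subseteq W\setminus B$ such that the team does not win the $Z$-game.*

*Proof.* Consider also the *located* game, in which each move must be made at the state of the previous outcome. Say that $s$ *forces* $U$ if, starting from $\mathbf 1$ at $s$, the team can ensure that this game reaches a state of $U$. We first show that $s$ forces $U$ exactly when a $W$-safe plan from $s$ hits $U$.

Given a plan, take the structure with vertex sets $M_i$, the full relation, and the full relation as its only obligation. It is dominated by $\mathbf 1$, so by Lemma 3 it suffices to win from it. Let each vertex play the action that its strategy prescribes.

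We maintain the following property of each obligation: against every continuation of the response, one of its tuples can reach $U$ in the remaining time. Outside $U$, for each $K$ and $x$, some $K[x,s']$ inherits this property. Otherwise we could combine $x$ with one spoiling continuation for each $s'$. Route $(K,x)$ to that state $s'$. The game then reaches $U$ by the horizon.

Conversely, take a strategy that forces $U$. Its nodes correspond to histories of states. Let $M_i$ consist of all pure strategies in which member $i$ keeps track of its vertex $v$ and plays some action of $f(v)$. When the history reaches a leaf or leaves the strategy tree, the team switches to fixed safe actions. Until then the actual tuple of vertices lies in the current relation, so the plan is $W$-safe. Against a pure response, following the routing leads to $U$ with a non-empty obligation. So the plan hits $U$.

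If $(*)$ holds, each state of any $Z\subseteq W\setminus B$ therefore forces $W\setminus Z$, and the team wins the $Z$-game.

Suppose that $(*)$ fails. Call a non-empty set $Z\subseteq W\setminus B$ a *trap* if none of its states forces $W\setminus Z$. Forcing strategies can be concatenated, since every structure dominates $\mathbf 1$. So for any $U$ with $B\cap W\subseteq U\subseteq W$, the states of $W$ that do not force $U$ form a trap, unless there are none. In particular a trap exists. Let $Z$ be a minimal one.

For $t\in Z$, the states that do not force $\{t\}\cup(W\setminus Z)$ lie in $Z\setminus\{t\}$. By minimality there are none. By playing on a fresh factor, the team can thus go from a structure $S$ at any state of $Z$ to a structure dominating $S$ at $t$, unless it leaves $Z$ first.

By Lemma 3, a winning strategy in the $Z$-game could then be simulated in the located game. It would force $W\setminus Z$, which is impossible in a trap. ∎

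### 4.3 Finite Descriptions of Invariants

Fix $Z$. A class of structures is *invariant* if it is non-empty and every move on one of its members, at any state of $Z$, has a $Z$-outcome in the class. It is *closed* if it is invariant, closed under products, and downward closed for $\succeq$. An invariant class containing $\mathbf 1$ shows that the team does not win the $Z$-game.

Until the end of Proposition 2, assume that the team does not win the $Z$-game. We shall find an invariant class with a finite description.

**Lemma 5.** *There is a minimal closed class $\mathcal C$. For each $S\in\mathcal C$, the team has a finite-depth strategy $P_S$ from $\mathbf 1$ under which each play is won, or stops at a structure that lies outside $\mathcal C$ or dominates $S$.*

*Proof.* Let $\mathcal D$ be a downward closed class such that, from $\mathbf 1$, the team cannot ensure a win or an exit from $\mathcal D$. We claim that $\mathcal D$ contains a closed class.

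Let $\mathcal L\subseteq\mathcal D$ consist of the structures from which the team cannot ensure this. It is invariant, contains $\mathbf 1$, and is downward closed by Lemma 3. By Zorn's lemma, it has a maximal subclass $\mathcal E\ni\mathbf 1$ that is downward closed and closed under products.

Suppose that a move on $S\in\mathcal E$ has $Z$-outcomes $S_1,\dots,S_p$, none of them in $\mathcal E$. By maximality, there are $n$ and $T\in\mathcal E$ such that $S_j^{\otimes n}\otimes T\notin\mathcal L$ for every $j$. Start from $S^{\otimes pn}\otimes T\in\mathcal E$ and apply the move to each copy of $S$. Some $S_j$ occurs at least $n$ times, so every resulting structure lies outside $\mathcal L$. This contradicts the invariance of $\mathcal L$. Hence $\mathcal E$ is closed, which proves the claim.

Taking $\mathcal D$ to be the class of all structures shows that a closed class exists. The intersection of a chain of closed classes contains $\mathbf 1$, and it is invariant because each move has finitely many outcomes. So a minimal closed class $\mathcal C$ exists.

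If $P_S$ did not exist, the claim applied to $\{T\in\mathcal C:T\not\succeq S\}$ would give a smaller closed class. ∎

Call $S\in\mathcal C$ *tight* if keeping only a proper non-empty subfamily of its obligations always gives a structure outside $\mathcal C$.

**Lemma 6.** *A tight structure has at most $|Z|$ obligations.*

*Proof.* A *safe box* at $s$ is a non-empty product $\prod_iA_i$ all of whose joint actions are safe at $s$. Say that $x$ *freezes* the box if all its joint actions, played against $x$, surely lead to one and the same state of $Z$.

Suppose that every safe box at every state of $Z$ is frozen by some $x$. Then every move on $\mathbf 1$ has a $Z$-outcome whose relation is full, and which is therefore dominated by $\mathbf 1$. By Lemma 3, the structures dominated by $\mathbf 1$ form a closed class. By minimality it equals $\mathcal C$. Its tight members have one obligation.

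Otherwise take a safe box, at a state of $Z$, that no action freezes. Suppose that $S\in\mathcal C$ has more than $|Z|$ obligations, and choose a different obligation $K_{s'}$ for each $s'\in Z$. Let every vertex of member $i$ play $A_i$.

For each $x$, either a successor outside $Z$ is possible, or at least two successors are. So we can route all pairs without ever sending $K_{s'}$ to $s'$. By projection, an outcome at $s'\in Z$ dominates $S$ with $K_{s'}$ deleted. One such outcome lies in $\mathcal C$, so $S$ is not tight. ∎

**Definition 3.** A *description* $\nu$ consists of *sorts* $1,\dots,L$, finite sets $C_1,\dots,C_k$ of *constants*, and finitely many *schemes*. A scheme is a $k$-tuple whose $i$th entry is a constant of $C_i$, a variable with a sort, or a wildcard $*$. A variable may occur in several entries.

Let $\Omega$ be a finite sorted set of *witnesses*, with at least one of each sort. The structure $N_\Omega(\nu)$ has vertex sets $C_i\cup\Omega$. Its $j$th obligation consists of the diagonal tuples $(\omega,\dots,\omega)$ with $\omega$ of sort $j$. Its relation consists of the diagonal tuples and all instances of schemes. An instance replaces variables by witnesses of the right sort, and wildcards by arbitrary vertices.

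Let $[\![\nu]\!]$ be the class of structures dominated by some $N_\Omega(\nu)$. Adding witnesses gives a dominating structure.

Membership in $[\![\nu]\!]$ has a direct test. We have $S\in[\![\nu]\!]$ exactly when there are obligations $K_1,\dots,K_L$ of $S$, not necessarily distinct, and vertices for the constants, such that every instance of every scheme lies in $R^S$. Here a variable of sort $j$ ranges over $K_j$ and contributes its $i$th component in entry $i$. Wildcards range over the chosen vertices and the components of tuples in $K_1,\dots,K_L$.

Indeed, given such choices, mapping the witnesses of sort $j$ onto $K_j$ gives a domination. Given a domination $h$, choose $K_j$ inside the image of the $j$th obligation, and interpret each constant $c$ by an element of $h(c)$.

The next proposition is the main step. A vertex that occurs in no obligation has no need to randomise, so the team can use its actions to remove tuples. The tuples that survive every such attempt turn out to have a finite description.

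**Proposition 2.** *There is a description $\nu$ with $\mathcal C=[\![\nu]\!]$.*

*Proof.* A *selector* of member $i$ for $P_S$ chooses a vertex of that member at every node of the strategy tree. If it chooses $v$ at a node with move $f$, then for some $a_i\in f(v)$ it must choose $(v,a_i)$ at all children. There are finitely many selectors, and each vertex at each leaf is chosen by one of them.

Call a vertex of $T\in\mathcal C$ *idle* if it occurs in no obligation. Give each idle vertex $u$ a selector $g(u)$. Play $P_S$ on a fresh factor, except that $u$ plays only the action given by its selector. These are legal moves, since the obligations are unaffected.

At a leaf with structure $O$, the result is $T\otimes O$ with every vertex $(u,v)$ deleted for which $u$ is idle and $v$ is not its selected vertex. Denote it by $T\otimes_gO$. It dominates both $T$ and $O$. By invariance and Lemma 5, some leaf satisfies
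$$T\otimes_gO\in\mathcal C\quad\text{and}\quad O\succeq S.\tag{2}$$

*Step 1: removing tuples.* By Lemma 6, we can choose a tight structure $S_0$ with the largest possible number $L$ of obligations. Fix $m$ at least as large as each of them, and let $\Omega$ have $m$ witnesses of each of $L$ sorts.

We construct *run $m$*, a sequence $T_0,T_1,\dots$ of tight members of $\mathcal C$. In each, a member's vertices are the elements of $\Omega$ and some idle vertices, and the obligations are the $L$ diagonal ones. Write $R_t$ for the relation of $T_t$.

To get $T_0$, map the witnesses of sort $j$ onto the $j$th obligation of $S_0$. For each member, add $\omega$ as a duplicate of the corresponding component of its tuple. Keep the old vertices as idle ones. The structures $T_0$ and $S_0$ dominate each other, obligation by obligation, so $T_0$ is tight and lies in $\mathcal C$.

A *task* consists of a finite set $F$ of tuples, a structure $S\in\mathcal C$, and selectors $g$ for $P_S$ on the idle vertices occurring in $F$. To execute it on $T_t$, extend $g$ arbitrarily to all idle vertices and choose $O$ as in (2). Delete obligations of $T_t\otimes_gO$ until it is tight.

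Since $T_t$ is tight, an obligation remains above each of its $L$ obligations. By the choice of $L$, exactly one does. Let $K'_1,\dots,K'_L$ be their second factors.

Choose $e(\omega)\in K'_j$ for each witness $\omega$ of sort $j$. Shrink the obligations to the tuples with entries $(\omega,e(\omega)_i)$. This gives a dominated structure, which is still in $\mathcal C$. Rename $(\omega,e(\omega)_i)$ as $\omega$, and rename the only vertex above an idle vertex $u$ as $u$. The remaining vertices $(\omega,v)$ become new idle vertices, with *parent* $\omega$.

This defines $T_{t+1}$. It projects to $T_t$ by sending new vertices to their parents and fixing the rest, so it is tight. In particular, a tuple that has been removed never returns.

A tuple of $R_t$ remains in $R_{t+1}$ exactly when substituting the selected vertices for its idle entries, and components of $e(\omega)$ for its entries $\omega$, gives a tuple of $R^O$. We choose $e$ so that some tuple of $F\cap R_t$ is removed, whenever this is possible.

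Name the vertices from a fixed countable set. Then there are countably many tasks, and we execute each at some time after its vertices have been created. Call a tuple *persistent* if it lies in $R_t$ for all large $t$. Our choice of $e$ gives the following property.

**(P)** For every task $(F,S,g)$ in which all tuples of $F$ are persistent, there is a leaf $O\succeq S$ with obligations $K'_1,\dots,K'_L$ such that, for *every* choice of $e$, the substitution sends all of $F$ into $R^O$.

*Step 2: choosing schemes.* Suppose that constants are interpreted by idle vertices of a run. A tuple *matches* a scheme if it has:

- the interpreted constants in the constant entries;
- idle vertices in the wildcard entries;
- witnesses given by an injective, sort-preserving substitution in the variable entries.

Its *petal* is the set of vertices in its wildcard entries.

We claim that there are a description $\nu$, an infinite set $I$ of runs, and an interpretation in each of these runs, such that:

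1. every persistent tuple of a run in $I$ matches a scheme;
2. for every scheme and every $b$, all but finitely many runs in $I$ have $b$ persistent matching tuples with pairwise disjoint petals.

For a scheme without wildcards, item 2 asks only for one matching tuple.

Start with all runs and all constant-free schemes, of which there are finitely many up to renaming variables. Item 1 holds. If item 2 fails for some scheme and some $b$, restrict $I$ to the infinitely many runs in which it fails. If that scheme has no wildcard, delete it.

Otherwise take, in each run, a maximal family of disjoint petals for that scheme. Its union has fewer than $b$ vertices of each member and meets every petal. Introduce $b$ new constants for each member, interpreted so as to include these vertices. Replace the scheme by all schemes obtained by changing one wildcard to a new constant.

Item 1 is preserved. Each scheme is replaced by finitely many with fewer wildcards, so the procedure terminates, and the claim follows. Finally, restrict $I$ to infinitely many runs in which the same constants coincide, and merge those constants. All interpretations are then injective.

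*Step 3: $\mathcal C\subseteq[\![\nu]\!]$.* Let $S\in\mathcal C$. By item 2, some run in $I$ allows the following greedy choice. For each scheme, and each assignment of selectors for $P_S$ to its wildcard entries, choose a persistent matching tuple. Make all the petals disjoint from each other and from the constants.

Let $F$ consist of these tuples. Let $g$ realise the assignments on the petals, and be arbitrary on the constants. Apply (P), and interpret the constants by their selected vertices in $O$.

Every vertex of $O$ is chosen by some selector, so all values of the wildcards have been tested. Distinct variables match distinct witnesses, so all values of the variables arise from some $e$. By the membership test, $O\in[\![\nu]\!]$. Since $O\succeq S$, also $S\in[\![\nu]\!]$.

*Step 4: $[\![\nu]\!]\subseteq\mathcal C$.* Fix a run in $I$, with witness set $\Omega$. Let $t_0$ be a time at which all constants exist. Choose $t_0<t_1<\dots<t_{k+1}$ so that every non-persistent tuple of $R_{t_j}$ has been removed by time $t_{j+1}$.

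Take $r\in R_{t_{k+1}}$, and let $r^j$ be its projection to time $t_j$. The number of entries of $r^j$ that lie in $\Omega$ is non-increasing in $j$, and it decreases whenever $r^j\ne r^{j+1}$. It has at most $k+1$ values, so $r^j=r^{j+1}$ for some $j$. That tuple is persistent, and hence matches a scheme.

Define a map $h$ from $T_{t_{k+1}}$ to $N_\Omega(\nu)$. It fixes witnesses and constants. It sends any other vertex to its parent if it has one, and to an arbitrary witness otherwise.

Compare $r$ with the scheme matched by $r^j$. In a constant entry, $r$ has that constant. In a variable entry where $r^j$ has $\omega$, the tuple $r$ has either $\omega$ or a vertex with parent $\omega$ created after $t_j$. Such a vertex is not a constant, so $h$ sends it to $\omega$. Wildcard entries are unconstrained. Thus $h(r)$ is an instance of the scheme.

It follows that $T_{t_{k+1}}\succeq N_\Omega(\nu)$, so $N_\Omega(\nu)\in\mathcal C$. Since $I$ is infinite, this holds with arbitrarily many witnesses of every sort. ∎

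**Lemma 7.** *Given $Z$ and a description $\nu$, it is decidable whether $[\![\nu]\!]$ is invariant.*

*Proof.* By Lemma 3, it suffices to check moves on the structures $N_\Omega(\nu)$. We bound the size of $\Omega$. Let $c$ be the number of constants.

Given a move, call two witnesses *alike* if they have the same sort and each member assigns them the same set of actions. Keep $c+k$ witnesses from each class, or all of them if the class is smaller. The resulting set $\Omega'$ has size at most $(c+k)L\prod_i2^{|\mathrm{Ac}_i|}$. The move restricts to $N_{\Omega'}(\nu)$, with the same routing.

Suppose that an outcome of the restricted move passes the membership test. Use the same vertices for the constants, and the corresponding obligations, in the outcome of the full move. The constants involve at most $c$ witnesses, and an instance of a scheme involves at most $k$ others.

Some permutation of alike witnesses fixes the former and moves the latter into $\Omega'$. It induces an automorphism of the outcome that preserves each obligation. So the instance lies in the relation, and the full outcome also passes the test.

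Hence only finitely many moves need to be checked. ∎

### 4.4 E-Core, A-Core and Core Membership

> **Algorithm 1: Team Büchi**
> **input:** an arena, a team, a set $B$
> 1. **for** each $W\ni s^0$ in which every state has a safe action:
> 2. &emsp;run the following searches in parallel until one succeeds:
> 3. &emsp;&emsp;(a) find a $W$-safe plan hitting $B$ from each state of $W$;
> 4. &emsp;&emsp;(b) find a non-empty $Z\subseteq W\setminus B$ and a $\nu$ with $[\![\nu]\!]$ invariant;
> 5. &emsp;**if** (a) succeeded, **return** "yes".
> 6. **return** "no".

**Theorem 3.** *It is decidable whether a team in a CSG can almost surely enforce a Büchi condition, when its members have perfect recall and randomise independently. If it can, finite memory suffices.*

*Proof.* Candidates in search (a) are finite objects that can be checked directly. Candidates in search (b) can be checked by Lemma 7.

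Search (a) succeeds exactly when $(*)$ holds. Every class $[\![\nu]\!]$ contains $\mathbf 1$, so by Lemma 4 and Proposition 2, search (b) succeeds exactly when $(*)$ fails. Algorithm 1 therefore terminates, and it is correct by Lemma 2. The strategies in that lemma remember only the current execution of a plan. ∎

**Theorem 4.** *With perfect recall, E-Core, A-Core and Core Membership are decidable for CSGs with almost-sure Büchi goals. The number of players and the LTL property $\varphi$ are arbitrary.*

*Proof.* Call a non-empty coalition *able* if it can almost surely enforce the conjunction of its members' goals. Taking the product of the arena with a deterministic automaton for this conjunction changes nobody's information. So Theorem 3 decides which coalitions are able.

Call $Y\subseteq\mathrm{Ag}$ *stable* if it meets every able coalition, and put $\gamma_Y=\bigwedge_{i\in Y}\gamma_i$. A profile is in the core exactly when its set of winners is stable, and supersets of stable sets are stable. Therefore:

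- E-Core holds if and only if, for some stable $Y$, a profile satisfies $\mathsf{AS}(\gamma_Y\wedge\varphi)$;
- A-Core fails if and only if, for some stable $Y$, a profile satisfies both $\mathsf{AS}(\gamma_Y)$ and $\mathsf{NZ}(\neg\varphi)$.

If a mixture of pure profiles meets one of these requirements, then some pure profile does, because at most one $\mathsf{NZ}$ condition is involved. The same is true in the Markov decision process where one controller chooses all actions. Pure profiles and pure controllers coincide. We may therefore ask both questions in that process, where qualitative multi-objective LTL queries are decidable (Etessami et al. 2008).

For Core Membership, compute the winners in the finite Markov chain induced by the profile (Courcoubetis and Yannakakis 1995), and test whether they form a stable set. ∎

### 4.5 Non-Zero Goals

Now allow a player to have a *non-zero goal*, meaning that it wins when $\mathsf{NZ}(\gamma_i)$ holds. A coalition may then need a safe plan from just one state, with no way of trying again. The argument of Lemma 4 no longer applies.

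**Theorem 5.** *With perfect recall, E-Core and Core Membership are undecidable for three players with, respectively, an almost-sure safety goal, a non-zero reachability goal, and the goal $\top$. This holds on deterministic arenas.*

*Proof.* Use the five states of Theorem 1. Players 1 and 2 have only the ordinary actions. Player 3 has $\mathit{watch}$ and the actions $?y$, and in $s_1$ also $?0$ and $?1$. A clash always leads to $\mathit{fail}$. In the absence of a clash:

- $\mathit{watch}$ leads to $\mathit{win}$ if the actions are final letters, to $s_1$ if they link, and otherwise to $\mathit{ok}$;
- $?b$ acts like $\mathit{watch}$, except that $\mathit{ok}$ replaces $s_1$ unless both bits equal $b$;
- $?y$ leads to $\mathit{win}$ if both actions announce $y$, and otherwise to $\mathit{ok}$.

Player 1 wants $\mathsf{AS}(\mathbf G\neg\mathit{fail})$, and player 2 wants $\mathsf{NZ}(\mathbf F\,\mathit{win})$.

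Neither can enforce its goal alone. A uniformly random player 2, together with $\mathit{watch}$, causes a clash with positive probability. Players 1 and 3 can end the play in $\mathit{ok}$ at once, by playing $?y$ and a type other than $y$.

Together, players 1 and 2 can enforce both goals exactly when a cover exists. If they draw uniformly from an honest cover, they never clash. Against each pure response, they reach $\mathit{win}$ when both draw one suitable word, which has probability at least $|M|^{-2}$.

Conversely, suppose that they enforce both goals. The response that always watches shows that a final letter has positive probability in some first round $n$. It also shows that the supports up to round $n$ satisfy (C1). The responses $?y$ and $\mathit{watch},?b_1,\dots,?b_{t-1},?y$ give (C2).

Take a fixed pure profile that links in round 0 and clashes in round 1. Players 1 and 2 lose under it, as they do under every profile satisfying $\mathsf{AS}(\mathbf F\,\mathit{fail})$. So this profile is in the core, and E-Core holds for $\mathbf F\,\mathit{fail}$, exactly when no cover exists. Apply Proposition 1. ∎

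## 5 Discussion and Related Work

For almost-sure reachability goals and perfect recall, verification of the core is decidable and verification of Nash equilibria is not. The proofs show why. An equilibrium can depend on a correlation created once at the start and never renewed. A coalition that wins almost surely must be able to start afresh from every state it may reach. Its correlations are therefore renewable, which is what leads to the finite descriptions of Section 4.3.

**Special Cases.** With one player, E-Nash is a question about a Markov decision process, so the number of players in Theorem 1 is optimal. Our undecidability results also hold if all strategies must have finite memory, because the honest strategies and the deviations we use have finite memory. If every action is recorded in the next state, recall adds nothing to state-based strategies, and our reductions do not apply.

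**On Rational Verification.** We take the arenas, preferences and decision problems from Gutierrez et al. (2021), and change the strategies. Their algorithms treat a coalition as a single player, and our proofs do not use their complexity bounds. For pure strategies, equilibrium problems with unobserved actions are decidable in deterministic concurrent games (Bouyer et al. 2015), whereas hidden variables lead to undecidability (Gutierrez, Perelli, and Wooldridge 2018). Undecidability is also known when players maximise probabilities or expected rewards (Ummels and Wojtczak 2011; Bouyer, Markey, and Stan 2014). Those proofs encode counters in numerical payoffs, which almost-sure preferences do not provide.

**Memory and Randomisation.** Cristau, David, and Horn (2010) showed that behavioural and mixed strategies can differ when players do not observe their own actions. In repeated games, correlation generated through public signals was studied by Lehrer (1991) and by Gossner and Tomala (2007); Example 1 uses this familiar effect.

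Teams with independent randomness and state-based strategies were studied by de Alfaro and Faella (2003) and by Brice et al. (2026a; 2026b). In that model almost-sure reachability is NP-complete and memoryless strategies suffice. This is the work closest to Theorem 3, and Example 1 shows that recall changes which teams win. Graf, Lin, and Majumdar (2026) study combinations of almost-sure and non-zero objectives in turn-based games.

**Origins of the Techniques.** Gafni and Koutsoupias (1999) and Herlihy and Rajsbaum (1997) used loop contractibility to prove that wait-free task solvability is undecidable. We borrow that idea. Their processes are given private inputs and views, whereas our players must be made to generate them and keep to them. Obligations are related to the sets used by Chatterjee and Doyen (2014) for partial-observation games. Lemma 6 resembles Shannon's (1956) list reduction for zero-error coding with feedback. Step 2 of Proposition 2 is a version of the sunflower argument of Erdős and Rado (1960).

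**Future Work.** Algorithm 1 comes with no complexity bound, and finding one is the most immediate question. We also leave open the core for arbitrary almost-sure LTL goals. Co-Büchi goals can require infinite memory even for a single player facing an opponent (de Alfaro and Henzinger 2000), so the finite plans of Lemma 2 do not suffice for them.
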